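# Decisions and Counterfactual Explanations When Groups Pay Different Costs: The Approximation Threshold Is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation invites rejected individuals to improve, but it also commits the decision maker to accept everyone who already matches it. Tsirtsis and Gomez-Rodriguez showed that choosing a decision policy together with $k$ explanations is therefore a non-monotone submodular problem, and they obtained a $1/e$ approximation. Their analysis also covers populations whose groups pay different costs to change their features. In this paper, we determine how far their guarantee can be improved in that setting. We first show that it is NP-hard to exceed $1/2$ by any constant, even with metric costs and a bounded number of groups. Then, we give a polynomial time algorithm that achieves $1/2-\varepsilon$ for any number of groups. This is more than any algorithm for general submodular functions can guarantee with polynomially many value queries. The same results show that the maximum directed hypergraph cut problem under a cardinality constraint has approximation threshold exactly $1/2$.

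## 1 Introduction

When a bank tells a rejected applicant that a certain financial profile would get her a loan, it makes a promise. The promise may lead her to improve, which benefits both parties. However, it also binds the bank to all applicants who already have that profile, and they lose any reason to improve further.

Tsirtsis and Gomez-Rodriguez (2020) formalized this tension for a decision maker who reveals at most $k$ explanations. If the policy is fixed in advance, the utility is monotone and submodular, and a greedy algorithm achieves a factor $1-1/e$. If the policy is chosen too, the utility is submodular but not monotone, and the algorithm of Buchbinder et al. (2014) achieves $1/e$. Their only negative result for either problem is that exact optimization is NP-hard.

Progress on general submodular functions has since raised the second factor to $0.401$ (Buchbinder and Feldman, 2024) and then to $2\sqrt3-3\approx0.464$ (Aggarwal and Du, 2026). This route is nearly exhausted, because polynomially many value queries cannot give $0.471$ (Feldman and Kuhnle, 2026; Aggarwal and Lu, 2026). That barrier need not apply to a decision maker, who knows her objective explicitly.

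We ask what such a decision maker can achieve when the cost of changing features may differ across groups. This is a standard assumption in strategic classification (Hu et al., 2019; Milli et al., 2019). Appendix A discusses further related work.

**Our contributions.** We first express the utility gained from explanations as the cut function of a directed hypergraph. Then, using a reduction from Label Cover, we show that a factor $1/2+\varepsilon$ is NP-hard. Hence, choosing the policy makes the problem strictly harder to approximate. Finally, we achieve $1/2-\varepsilon$ by rounding a semidefinite relaxation. The main technical result is that the rounding keeps half of the relaxed value of every hyperedge, whatever its size.

The algorithm applies to the original model with a single cost function. The lower bound needs several groups, and we do not determine the threshold for one group.

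## 2 Problem Formulation

Each individual has a feature value $i\in[m]$, which she can change, and a group $s\in[g]$, which she cannot. The pair $(i,s)$ has probability $P(i,s)$. Accepting an individual with feature value $i$ gives the decision maker an expected profit $\omega_i=P(y=1\mid i)-\gamma$, where $y$ is the individual's label and $\gamma\in(0,1)$ is given. Members of group $s$ pay $c_s(i,j)\ge0$ to move from $i$ to $j$.

The decision maker chooses a policy $\pi(i,s)\in[0,1]$, which is the probability of acceptance, and a set $A\subseteq[m]$ of at most $k$ counterfactual explanations. Explanations are honored for everyone, *i.e.*, $\pi(j,s)=1$ for all $j\in A$ and all $s$.

An individual with $\pi(i,s)=1$ keeps her feature value. Any other individual receives one explanation $j\in A$, picked by the decision maker, and moves to it iff $1-c_s(i,j)\ge\pi(i,s)$. The utility $u(\pi,A)$ is the expected profit after these responses. For $g=1$, this is the joint problem of Tsirtsis and Gomez-Rodriguez.

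As in their work, the policy can be eliminated. Write $a^+=\max(a,0)$, let an empty maximum be zero, and define

$$
h(A)=\sum_{i,s}P(i,s)\,\omega_i^+ +\sum_{i\notin A,\;s}P(i,s)\max_{j\in A:\;c_s(i,j)\le1}(\omega_j-\omega_i^+)^+ . \tag{1}
$$

Here, $h(\emptyset)$ is the best utility without explanations.

A *directed hyperedge* $\alpha$ has a tail $t_\alpha$, a set of heads $H_\alpha\not\ni t_\alpha$ and a weight $v_\alpha\ge0$. A set $A$ *cuts* $\alpha$ if it contains a head but not the tail. Let $\mathrm{cut}(A)$ be the total weight that $A$ cuts, which is a submodular function. We have the following proposition (proven in Appendix B.1):

**Proposition 1.** *Every feasible pair satisfies $u(\pi,A)\le h(A)$. Given $A$, one can find in polynomial time a set $A'\subseteq A$ and a deterministic policy with $u(\pi,A')\ge h(A)$. Moreover, $h(A)=h(\emptyset)+\mathrm{cut}(A)$ for an efficiently computable hypergraph with at most $gm^2$ hyperedges.*

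**Remarks.** The utility is a sum of one term per group, and each term has the form studied by Tsirtsis and Gomez-Rodriguez. Sums preserve non-negativity, monotonicity and submodularity. Therefore, their factor $1-1/e$ for a pre-defined policy and their factor $1/e$ for the joint problem hold for every $g$.

## 3 Bounding the utility that efficient algorithms can achieve

We start with the negative result (proven in Appendix B.2):

**Theorem 2.** *For every $\varepsilon>0$, there is a constant $g$ such that approximating the optimal utility with $g$ groups within a factor $1/2+\varepsilon$ is NP-hard. This holds even if each $c_s$ is a metric with values in $\{0,1,2\}$ and $P(y=1\mid i)$ takes only three values.*

The reduction has bottom, middle and top feature values. If a middle value is an explanation, it attracts individuals from the bottom. If it is not, its own population can be sent to the top. An optimal solution collects almost all of the first gain and, from a small set of withheld middle values, an equally large second gain. Finding that set is hard, and without it one gain can only be traded for the other.

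The good solution in the reduction uses a policy that ignores the group. Thus, Theorem 2 also holds if policies must be blind to the group.

## 4 Finding a policy and counterfactual explanations that reach the bound

By Proposition 1, it suffices to approximate $\mathrm{OPT}=\max_{|A|\le k}\mathrm{cut}(A)$. We do so for an arbitrary hypergraph, after discarding hyperedges without heads.

Let $F(q)$ be the expected cut of a set that contains each $i$ independently with probability $q_i$:

$$
F(q)=\sum_\alpha v_\alpha(1-q_{t_\alpha})\Big(1-\prod_{j\in H_\alpha}(1-q_j)\Big).
$$

We use two standard consequences of submodularity (Ageev and Sviridenko, 2004; Calinescu et al., 2011). First, $F$ is concave along non-negative directions. Second, if $\sum_iq_i\le k$, pipage rounding finds in polynomial time a set $A$ with $|A|\le k$ and $\mathrm{cut}(A)\ge F(q)$.

**The relaxation.** Introduce a variable $X_i\in\{0,1\}$ for each feature value and a variable $\sigma_\alpha\in H_\alpha$ for each hyperedge. A *level-$R$ solution* is a family of distributions, one for each set of at most $R$ variables, which agree on shared variables. We write $\Pr$ for these local probabilities. For every assignment $C$ to at most $R-2$ of the $X_i$, we require that:

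1. $\sum_i\Pr[X_i=1,\,C]\le k\Pr[C]$;
2. the matrix of local expectations of $Z_iZ_j\mathbf 1_C$, where $Z=(1,X_1,\dots,X_m)$, is positive semidefinite.

The value of a solution is

$$
\mathrm{val}=\sum_\alpha v_\alpha z_\alpha,\qquad z_\alpha=\sum_{j\in H_\alpha}\Pr[\sigma_\alpha=j,\;X_j=1,\;X_{t_\alpha}=0].
$$

For constant $R$, this is a semidefinite program of polynomial size whose optimum is at least $\mathrm{OPT}$. It can be solved to any fixed relative accuracy in polynomial time. As is customary, we treat real arithmetic and Gaussian sampling as exact.

Let $x_i=\Pr[X_i=1]$ and $r_i=1-x_i$. Let $\mathrm{Cov}_{ij}$ and $\rho_{ij}$ be the covariance and the correlation of $X_i$ and $X_j$. If $X_i$ is constant, set $\rho_{ii}=1$ and $\rho_{ij}=0$ for $j\ne i$. The conditioning technique of Barak et al. (2011) and Raghavendra and Tan (2012) makes the covariances small on average (proven in Appendix B.3):

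**Proposition 3.** *For fixed $\varepsilon\in(0,1/2)$, one can find in polynomial time a level-5 solution with $\mathrm{val}\ge(1-2\varepsilon)\mathrm{OPT}$ and $\sum_i\mathrm{Cov}_{ij}^2\le\varepsilon^6kx_j$ for all $j$.*

**The rounding.** Sample a centered Gaussian vector with covariance matrix $(\rho_{ij})$, and let $\xi_i\in\{-1,1\}$ be the sign of its $i$-th coordinate. Define $q_i$ by

$$
1-q_i=w_i(1-\beta_i\xi_i),\qquad
(w_i,\beta_i)=\begin{cases}\Big(e^{-x_i}\cosh\frac{2x_i}3,\ \tanh\frac{2x_i}3\Big)&\text{if }x_i\le\frac12,\\[2mm]
\Big(\frac{r_i+e^{-r_i/2}}2,\ \frac{1-r_i}{1+r_i}\Big)&\text{if }x_i>\frac12.\end{cases} \tag{2}
$$

Thus, $q_i\approx x_i(1+\frac23\xi_i)$ if $x_i$ is close to zero, and $q_i\approx(1+\xi_i)/2$ if $x_i$ is close to one. The signs tend to separate a tail from its heads. However, they can also make many heads fail together. The next proposition shows that Eq. 2 balances the two effects (proven in Appendices B.4 and B.5):

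**Proposition 4.** *For every level-5 solution, $q_i\in[0,1]$, $\mathbb Eq_i\le x_i$ and $\mathbb EF(q)\ge\mathrm{val}/2$.*

The algorithm has four steps:

1. Compute the solution of Proposition 3.
2. Sample $q$ according to Eq. 2.
3. Divide $q$ by $\vartheta=\max(1,\sum_iq_i/k)$ and apply pipage rounding.
4. Obtain the policy and the explanations from Proposition 1.

It has the following guarantee (proven in Appendix B.6):

**Theorem 5.** *For fixed $\varepsilon\in(0,1/2)$, the algorithm runs in polynomial time and always returns a feasible pair $(\pi,A)$. If $u^*$ is the optimal utility, then*

$$
\mathbb E\,u(\pi,A)-h(\emptyset)\ \ge\ \big(\tfrac12-4\varepsilon\big)\big(u^*-h(\emptyset)\big).
$$

*In particular, $\mathbb E\,u(\pi,A)\ge(\frac12-4\varepsilon)u^*$.*

By Theorem 2, no randomized polynomial time algorithm achieves a constant above $1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

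## 5 Conclusions

We have shown that, when groups pay different costs, the joint choice of a policy and counterfactual explanations has approximation threshold $1/2$.

Several questions remain. For one group, our results place the threshold between $1/2$ and $1-1/e$. The upper bound follows from the reduction of Tsirtsis and Gomez-Rodriguez and the hardness of maximum coverage (Feige, 1998). Our algorithm does not handle the general matroid constraints they propose for diversity. Finally, its running time has an exponent of order $\varepsilon^{-7}$, so it establishes what is achievable rather than providing a practical method.

## A Further related work

Directed hypergraph cuts are a standard source of hard submodular instances. They underlie the value oracle bound of $0.478$ by Oveis Gharan and Vondrák (2011), which Qi (2022) extended to cardinality constraints. Theorem 5 shows that explicit cut functions of this type escape that bound.

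Rubinstein and Zhao (2022) combine a hypergraph cut with a modular function to prove a streaming lower bound of $1/2$. Our reduction uses the same kind of trade-off, but it hides the good solution computationally, using a long code (Bellare et al., 1998).

For ordinary directed graphs, a factor $1/2$ under a size constraint goes back to Ageev et al. (2001). Du (2026) obtains $1/2$ for directed graphs under a matroid constraint and $8/17$ for submodular hyperedges of size at most four. Our hyperedges may have any size.

The signs in Eq. 2 come from the hyperplane rounding of Goemans and Williamson (1995). Aggarwal and Du (2026) also transform small and large coordinates by different formulas, although their map is deterministic and depends only on the marginals.

## B Proofs

### B.1 Proof of Proposition 1

An individual at $i\in A$ stays and contributes $\omega_i\le\omega_i^+$. An individual at $i\notin A$ either stays and contributes at most $\omega_i^+$, or contributes $\omega_j$ for some $j\in A$ with $c_s(i,j)\le1$. Hence, $u(\pi,A)\le h(A)$.

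Let $A'=\{j\in A:\omega_j\ge0\}$, so that $h(A')\ge h(A)$. Reject the pairs $(i,s)$ whose term in the second sum of $h(A')$ is positive, and offer each of them its maximizer. Accept any other pair iff $\omega_i\ge0$. This policy honors $A'$ and achieves $h(A')$.

For the last claim, take each pair $(i,s)$ and each two consecutive elements $a<b$ of $\{\omega_j^+:j\in[m]\}$ with $a\ge\omega_i^+$. Create a hyperedge with tail $i$, heads $\{j:c_s(i,j)\le1,\ \omega_j\ge b\}$ and weight $P(i,s)(b-a)$. The weights cut by $A$ telescope to the second sum in Eq. 1. ∎

### B.2 Proof of Theorem 2

We use two known results.

- *Label Cover* (Arora et al., 1998; Raz, 1998; Feige, 1998). An instance is a biregular bipartite graph on $(U,V)$, with alphabets $\Sigma_U,\Sigma_V$ and a map $\psi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\lambda$ satisfies $uv$ if $\psi_{uv}(\lambda(u))=\lambda(v)$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges. The degrees and alphabet sizes are bounded in terms of $\eta$.
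- *Expanders* (see Hoory et al., 2006). For every $\eta'>0$, there is a $t$ such that one can construct in polynomial time a $t$-regular multigraph on any number of vertices whose nontrivial normalized eigenvalues are at most $\eta'$ in absolute value.

Fix an integer $L\ge2$. Take a Label Cover instance with $\eta=L^{-6}$ and an expander on $U$ with $\eta'=L^{-3}$. For each vertex of the expander, create $K$ *blocks*, each of which is a copy of its list of neighbors $B=(u_1,\dots,u_t)$. There are $n=K|U|$ blocks. A random entry of a random block is uniform in $U$. Moreover, by the eigenvalue bound, every $\varphi:U\to[0,1]$ satisfies

$$
\mathbb E_B\Big|\tfrac1t\textstyle\sum_i\varphi(u_i)-\mathbb E_u\varphi(u)\Big|\le L^{-3}. \tag{3}
$$

**The hypergraph.** The top vertices are the pairs $(B,a)$ with $a\in\Sigma_U^t$. The middle vertices are the pairs $(v,f)$ with $v\in V$ and $f:\Sigma_V\to[L]$. Each middle vertex has its own bottom vertex. Choose the constant $K$ so that the number $n'$ of middle vertices is at most $n/L$, and set $k=n+n'$. There are two types of hyperedges.

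- *Type I.* Each bottom vertex is the tail of a hyperedge whose only head is its middle vertex. These hyperedges share a total weight of $1$ equally.
- *Type II.* For each block $B$, position $i\in[t]$, Label Cover neighbor $v$ of $u_i$ and function $f$, there is a hyperedge with tail $(v,f)$ and heads $\{(B,a):f(\psi_{u_iv}(a_i))=1\}$. These hyperedges share a total weight of $L$ equally.

Each vertex is the tail of at most $g=Kt\deg(v)$ hyperedges, which is a constant.

**Completeness.** Let $\lambda$ satisfy all edges. Let $A$ contain $(B,(\lambda(u_i))_i)$ for each block and every $(v,f)$ with $f(\lambda(v))\ne1$. Then $|A|\le k$. The set cuts weight $1-1/L$ of Type I. It also cuts every Type II hyperedge with $f(\lambda(v))=1$, and these have total weight $1$. Hence, $\mathrm{cut}(A)\ge2-1/L$.

**Soundness.** Suppose that no labeling satisfies more than an $\eta$ fraction of the edges, and let $|A|\le k$. For a uniform $f$, let $p_v$ be the probability that $(v,f)\notin A$, and let $p_v(b)$ be the same probability conditioned on $f(b)=1$. With $p=\mathbb E_vp_v$, the set $A$ cuts weight at most $1-p$ of Type I.

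The functions $f\mapsto(L\,\mathbf 1[f(b)=1]-1)/\sqrt{L-1}$, for $b\in\Sigma_V$, are orthonormal. Bessel's inequality gives $\sum_b(p_v(b)-p_v)^2\le L$. Thus, the list $S_v=\{b:p_v(b)>p_v+1/L\}$ has at most $L^3$ elements.

Let $\zeta(u)$ be the maximum, over $a\in\Sigma_U$, of the fraction of neighbors $v$ of $u$ with $\psi_{uv}(a)\in S_v$. Labeling each $u$ with its maximizer and each $v$ with a random element of $S_v$, if there is one, shows that $\mathbb E_u\zeta(u)\le L^3\eta=L^{-3}$.

Let $n_B$ be the number of top vertices of block $B$ in $A$, so that $\mathbb E_Bn_B\le1+1/L$. Let $W_B$ be $L$ times the fraction of the hyperedges of $B$ that $A$ cuts. If $n_B>L^2$, then $W_B\le L\le n_B/L$. Otherwise, a union bound gives

$$
W_B\le\sum_{a:(B,a)\in A}\mathbb E_{i,v}\,p_v(\psi_{u_iv}(a_i))\le n_B\Big(\mathbb E_{i,v}\,p_v+\tfrac1L+\mathbb E_i\zeta(u_i)\Big).
$$

In both cases,

$$
W_B\le n_B\big(p+\tfrac1L\big)+L^2\big|\mathbb E_{i,v}\,p_v-p\big|+L^2\,\mathbb E_i\zeta(u_i).
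$$

By Eq. 3, the Type II weight that $A$ cuts is $\mathbb E_BW_B\le(1+\frac1L)(p+\frac1L)+\frac2L\le p+\frac5L$. Therefore, $\mathrm{cut}(A)\le1+5/L$.

**The population.** The feature values are the vertices. Set $\gamma=1/2$, and let $\omega$ equal $0$, $1/(2L^2)$ and $1/2$ on bottom, middle and top vertices, respectively.

Assign each hyperedge $\alpha$ to its own pair $(t_\alpha,s)$ with $s\in[g]$. Give this pair a mass equal to $v_\alpha$ divided by the increase in $\omega$ from the level of $t_\alpha$ to the next level. All other pairs have mass zero. Set $c_s(t_\alpha,j)=c_s(j,t_\alpha)=1$ for $j\in H_\alpha$, and set all other costs between distinct values to $2$. Each $c_s$ is a metric.

Before normalizing the masses, $h(A)=h(\emptyset)+\mathrm{cut}(A)$ with $h(\emptyset)=L/(L^2-1)\le2/L$. In the satisfiable case, the policy that accepts exactly $A$ in every group has utility at least $2-1/L$. In the other case, every feasible pair has utility at most $1+7/L$. The ratio tends to $1/2$ as $L$ grows. ∎

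### B.3 Proof of Proposition 3

Every solution of level at least 5 satisfies $z_\alpha\le\min(1,\sum_{j\in H_\alpha}x_j)$. Hence,

$$
\mathrm{OPT}\ge F(x/2)\ge\sum_\alpha v_\alpha\tfrac12\big(1-e^{-z_\alpha/2}\big)\ge\mathrm{val}/6 .
$$

Start from a solution of level $\lceil13\varepsilon^{-7}\rceil+5$ with value $V\ge(1-\varepsilon)\mathrm{OPT}$. Consider the potential $\Psi=\mathrm{val}+\frac{\varepsilon V}k\sum_ix_i^2$, which never exceeds $6\,\mathrm{OPT}+\varepsilon V\le13V$.

Suppose that $j$ violates the covariance bound. Conditioning on $X_j$ gives a solution whose level is lower by one. On average over the value of $X_j$, this preserves $\mathrm{val}$ and increases $\sum_ix_i^2$ by $\sum_i\mathrm{Cov}_{ij}^2/(x_jr_j)>\varepsilon^6k$. Thus, one of the two values increases $\Psi$ by more than $\varepsilon^7V$, and we condition on it.

The process stops within $13\varepsilon^{-7}$ steps. At the end, $\mathrm{val}\ge\Psi-\varepsilon V\ge(1-\varepsilon)V$. ∎

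### B.4 Proof of Proposition 4

We may assume that $0<x_i<1$ for all $i$. Indeed, the proof does not use the budget constraint, so we can replace each constant $X_i$ by an independent coin and let its bias tend to $x_i$. We call $i$ *small* if $x_i\le1/2$ and *large* otherwise.

**Step 1: properties of the rounding.** Define $\ell_i$ by $2w_i=r_i+e^{-\ell_i}$. For large $i$, we have $\ell_i=r_i/2\le1/4$.

For small $i$ and $x=x_i$, we have $e^{-\ell_i}=e^{-x/3}+e^{-5x/3}+x-1$. This is convex in $x$. At $x=1/2$, its derivative is below $-0.006$ and its value exceeds $0.781>e^{-1/4}$. Hence, $\ell_i$ increases with $x$ and is at most $1/4$. Moreover,

$$
e^{x-\ell_i}=2\cosh\tfrac{2x}3-(1-x)e^x\ge1+\tfrac{17}{18}x^2+\tfrac13x^3\ge e^{17x^2/18},
$$

where the last step uses $e^b\le1+b+0.6b^2$ for $b\in[0,1/4]$. Thus,

$$
\ell_i\le x_i-\tfrac{17}{18}x_i^2\quad\text{for small }i. \tag{4}
$$

Let $\phi_i=x_i/3$ for small $i$ and $\phi_i=r_i(0.46-0.32r_i)$ for large $i$. We claim that

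$$
1-q_i\le\exp\big(-\phi_i-\nu(1+\xi_i)\big)\quad\text{whenever }0\le\nu\le\min\big(\tfrac23x_i,\tfrac13\big). \tag{5}
$$

For small $i$, this holds because $1-q_i=\exp(-x_i(1+\frac23\xi_i))$.

For large $i$ and $r=r_i$, the inequality $r\le2\sinh(r/2)$ gives $w_i(1+\beta_i)\le e^{r/2}/(1+r)$. This is at most $e^{-\phi_i}$, since $\ln(1+r)\ge\frac{2r}{2+r}\ge r(0.96-0.32r)$. That settles $\xi_i=-1$. For $\xi_i=1$, the value of $1-q_i$ is multiplied by $r<e^{-2/3}$.

In particular, $q_i\in[0,1]$. Also, $\mathbb Eq_i=1-w_i\le x_i$, because $w_i\ge e^{-x_i}$ for small $i$ and $w_i\ge1/2$ for large $i$.

**Step 2: one hyperedge.** Fix $\alpha$, call its tail $0$, and let $J=H_\alpha\cup\{0\}$. Its expected contribution to $F$ is $v_\alpha(w_0-Q)$, where $Q=\mathbb E\prod_{j\in J}(1-q_j)$. We must show that $w_0-Q\ge z_\alpha/2$.

Let the *pivot* $p\in J$ maximize $x_p$, and write $r,w,\beta$ for $r_p,w_p,\beta_p$. From now on, sums range over $J\setminus\{p\}$ unless stated otherwise. Let $\sigma=0$ if $X_0=1$, and let $\sigma=\sigma_\alpha$ otherwise. For $j\ne p$, define

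$$
a_j=\Pr[X_j=1,X_p=0],\qquad y_j=\Pr[X_j=1,X_p=0,\sigma=j],\qquad d_j=\Pr[X_j=1,\sigma\ne j].
$$

Then $y_j\le a_j\le\min(x_j,r)$ and $d_j\le x_j-y_j$. If $p\ne0$, then $y_0=a_0$ and $d_0=0$. Let $z=\sum_jy_j$. Since the events $\sigma=j$ are disjoint,

$$
z\le r\qquad\text{and}\qquad x_0+z_\alpha=\sum_{j\in J}\Pr[X_j=1,\sigma=j]\le x_p+z. \tag{6}
$$

Let $\Delta=(\ell_0-\ell_p)^+$. If $\Delta>0$, we call the tail *special*. By Step 1, this requires a large pivot. Every vertex that is neither special nor the pivot is *ordinary*. Define the *demands* $D_j=y_j$ for ordinary $j$ and $D_0=y_0+\Delta$ for a special tail. Set

$$
\nu_j=\begin{cases}\frac23D_j&\text{if $j$ is small and ordinary},\\ \min\big(D_j,\frac23x_j,\frac13\big)&\text{otherwise},\end{cases}
\qquad N=\sum_j\nu_j,\qquad T=\sum_j\nu_j\xi_j .
$$

Eq. 5 applies to every $\nu_j$. We have the following bounds on $N$.

- If the pivot is small, then $N\le\frac23r$ and $\beta\le\frac23(1-r)$. Hence, $\beta N\le\frac19$.
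- If the pivot is large, then $N\le\sum_jD_j\le r+\Delta\le\frac14+\frac r2\le\frac12$. Hence, $\beta N\le\frac14$.

**Step 3: the second moment of $T$.** The Gaussian signs satisfy $\mathbb E\xi_i\xi_j=\frac2\pi\arcsin\rho_{ij}\le\rho_{ij}^+$. Let $\mu_{ij}=\Pr[X_i=X_j=1]$. The covariance $\mu_{ij}-x_ix_j$ is at most both $\mu_{ij}r_i$ and $\mu_{ij}r_j$. Therefore,

$$
\rho_{ij}^+\le\frac{\mu_{ij}}{\sqrt{x_ix_j}}\le\frac{\mu_{ij}}2\Big(\frac1{x_i}+\frac1{x_j}\Big),
\qquad\text{and so}\qquad
\mathbb ET^2\le\sum_j\nu_j^2+\sum_j\sum_{i\ne j}\nu_j\frac{\nu_i}{x_i}\mu_{ij}.
$$

Now use $\mu_{ij}\le\Pr[X_i=X_j=1,\sigma=i]+d_i$. The first term is at most $x_i$, and its sum over $i\ne j$ is at most $d_j$. Since $\nu_i\le\frac23x_i$, we obtain

$$
\mathbb ET^2\le\sum_j\nu_jM_j,\qquad M_j=\nu_j+\min\big(\tfrac23d_j,\,N-\nu_j\big)+\frac{d_j}{x_j}(N-\nu_j). \tag{7}
$$

**Step 4: a bound on $Q$.** The vectors $\xi$ and $-\xi$ have the same distribution. Hence, Eq. 5 gives

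$$
Q\le w\,e^{-\sum_j(\phi_j+\nu_j)}\;\mathbb E[\cosh T+\beta\xi_p\sinh T].
$$

Since $|T|\le N\le1$, we have $\cosh T\le1+(\frac12+\frac{N^2}{23})T^2$ and $|\sinh T-T|\le\frac N5T^2$. By Step 2, $\frac12+\frac{N^2}{23}+\frac{\beta N}5\le\frac9{16}$. The expectation is therefore at most $1+\beta\,\mathbb E[\xi_pT]+\frac9{16}\mathbb ET^2$.

Let $\chi_j=-\mathbb E\xi_p\xi_j$. Using Eq. 7 and $1+b\le e^b$, we get

$$
Q\le w\exp\Big(-\sum_j\Lambda_j\Big),\qquad\Lambda_j=\phi_j+\nu_j\big(1+\beta\chi_j-\tfrac9{16}M_j\big). \tag{8}
$$

Let $\tau=\frac{(1-r)(2r-1)}{4r}$ if the pivot is small, and let $\tau=0$ if it is large. The following lemma is proven in Appendix B.5.

**Lemma 6.** *Every $j\in J\setminus\{p\}$ satisfies $\Lambda_j\ge(1-\tau)D_j$.*

**Step 5: conclusion.** We first show that $e^{(1-\tau)r}\ge1+re^{\ell_p}$. For a large pivot, this is $2\sinh(r/2)\ge r$. For a small pivot, write $r=\frac12+b$ with $b\ge0$. Then

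$$
(1-\tau)r=\tfrac12+\tfrac34b+\tfrac12b^2\ \ge\ 0.496+0.79b\ \ge\ \ln(1+re^{1/4}).
$$

The first inequality holds because the difference is a quadratic with negative discriminant. The second follows from the tangent to the logarithm at $b=0$.

Since $2w=r+e^{-\ell_p}$, what we have shown is $we^{-(1-\tau)r}\le w-r/2$. By convexity, $we^{-(1-\tau)z}\le w-z/2$ for all $z\in[0,r]$. As $\tau\Delta=0$, Eq. 8 and Lemma 6 yield

$$
Q\le e^{-\Delta}\big(w-\tfrac z2\big)=\tfrac12e^{-\Delta}\big(e^{-\ell_p}+r-z\big)\le\tfrac12\big(e^{-\ell_0}+r-z\big).
$$

Finally, Eq. 6 gives $w_0-Q\ge\frac12(r_0-r+z)=\frac12(x_p+z-x_0)\ge z_\alpha/2$. ∎

### B.5 Proof of Lemma 6

We drop the index $j$, except in $r_j=1-x$. Recall that $r$ and $\beta$ refer to the pivot, so $x\le1-r$. We have

$$
\chi=\tfrac2\pi\arcsin\kappa,\qquad\kappa=-\rho_{pj}=\frac{a-rx}{\sqrt{r(1-r)x(1-x)}}.
$$

If $\kappa<0$, then $\chi\ge\kappa$. If $\kappa\ge0$, then $\chi\ge\frac2\pi\kappa$ and $\chi\ge\frac78\kappa^2$. The last bound follows from the Goemans–Williamson inequality $b/\pi\ge0.878(1-\cos b)/2$, valid on $[0,\pi]$, at $b=2\arcsin\kappa$.

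If the pivot is large, then $\beta\ge1/3$. If, in addition, $\kappa<0$, we write $a=rx(1-\lambda)$ with $\lambda\in(0,1]$. Then

$$
\beta|\kappa|=\lambda\,\frac{\sqrt{r(1-r)}}{1+r}\sqrt{\frac x{1-x}},\qquad\text{where}\quad\frac{\sqrt{r(1-r)}}{1+r}\le\min\Big(\sqrt r,\frac1{\sqrt8}\Big). \tag{9}
$$

We distinguish three cases.

**Case 1: $j$ is small and ordinary.** The claim is trivial if $y=0$. Otherwise, let $\theta=y/x$ and $\delta=1-\theta$. By Eq. 7, $\frac32M\le x+\delta(\frac32N-\theta x)$. Thus, $\Lambda-(1-\tau)y\ge Gy/4$, where

$$
G=\frac{4\delta}{3\theta}+\frac83\beta\chi+4\tau-x-\delta\Big(\frac32N-\theta x\Big).
$$

We show that $G\ge0$, using the bound

$$
\kappa\ge\sqrt{\frac x{1-x}}\;\frac{\theta-r}{\sqrt{r(1-r)}},
$$

which follows from $a\ge y$.

*(a) The pivot is small.* Here, $r\ge\frac12$, $\frac32N\le r$ and $0.64(1-r)\le\beta\le\frac23(1-r)$. Also, $4\tau\ge x(2r-1)/r$. Hence,

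$$
G\ge\frac{4\delta}{3\theta}+\frac83\beta\chi-\frac{x(1-r)}r-\delta(r-\theta x).
$$

If $\theta\ge r$, then $x(1-x)\le r(1-r)$ gives $\kappa\ge\frac{x(\theta-r)}{r(1-r)}$, and so $\frac83\beta\chi\ge\frac{x(\theta-r)}r$. It follows that $G\ge\delta\big[\frac4{3\theta}-(\frac xr+r-\theta x)\big]$. This is non-negative, because

$$
\frac xr+r-\theta x\le x+r+\delta x\le1+\delta\le\frac1\theta .
$$

If $\theta<r$, then $x\le1-r$ gives $\kappa\ge-(r-\theta)/r$. Since $\delta=(r-\theta)+(1-r)$,

$$
G\ge\frac{4\delta}{3\theta}-\frac{1-r}r\Big[\frac{16}9(r-\theta)+(1-r)\Big]-\delta\ \ge\ \frac{4\delta}{3\theta}-\frac{\delta^2}\theta-\delta=\frac\delta{3\theta}\ge0.
$$

*(b) The pivot is large.* Here, $\tau=0$ and $\frac32N\le\frac34$.

If $\theta\ge\frac12$, use $\beta/\sqrt{r(1-r)}\ge\frac23$ and $\sqrt{x/(1-x)}\ge2x$. They give $\frac83\beta\chi\ge x(2\theta-1)$. Thus, $G\ge\delta\big[\frac4{3\theta}-(2-\theta)x-\frac34\big]$. This is non-negative, because $\theta(2-\theta)x+\frac34\theta\le\frac54$.

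If $\theta<\frac12$, then either $\kappa\ge0$ or Eq. 9 applies with $\lambda\le1-\theta/r\le1-2\theta$. Either way, $\frac83\beta\chi\ge-(1-2\theta)$. Since $\delta/\theta\ge1+(1-2\theta)$, we get $G\ge\frac43-\frac54>0$.

**Case 2: $j$ is small and special.** The pivot is large, $M=\nu$ and $D=a+\ell-r/2$.

*(a) $D\le\frac23x$.* Then $\nu=D$ and $\phi\ge D/2$, so it suffices to show that $\frac9{16}D-\beta\chi\le\frac12$. If $\kappa\ge0$, this follows from $D\le\frac13$. If $\kappa<0$, then $a<r/2$ and so $D\le\frac14$. By Eq. 9, the left-hand side is at most $\frac9{64}+\frac1{\sqrt8}<\frac12$.

*(b) $D>\frac23x$.* Then $\nu=\frac23x$, and Eq. 4 gives

$$
\Lambda-D\ge\tfrac23x\beta\chi+\tfrac{25}{36}x^2+\tfrac r2-a .
$$

If $\kappa<0$, then $\frac r2-a\ge\frac12r\lambda^2$ and $\beta|\kappa|\le\lambda\sqrt r$. The right-hand side is at least $\frac{25}{36}x^2-\frac23x\lambda\sqrt r+\frac12\lambda^2r$, which is a positive definite form in $x$ and $\lambda\sqrt r$.

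If $\kappa\ge0$, let $u=a/r\in[x,1]$. Since $\chi\ge\frac78\kappa^2$, it suffices to show that

$$
\frac{7(u-x)^2}{12(1+r)(1-x)}+\frac{25x^2}{36r}-u+\frac12\ge0 .
$$

For fixed $u$ and $x$, the left-hand side decreases in $r$, and $a\le x$ gives $r\le b:=x/u$. Replacing $r$ by $b$ and dividing by $u^2$ leaves

$$
\frac{7(1-b)^2}{12(1+b)(1-bu)}+\frac{25}{36}b-\frac12+\frac{(1-u)^2}{2u^2}.
$$

Let $t=b/(1+b)$. We use $\frac{(1-b)^2}{1-bu}\ge2(1-b)-(1-bu)$. We also use $b=\frac t{1-t}\ge\frac89t+\frac{16}9t^2$, which is equivalent to $(1-t)(1+2t)\le\frac98$. The expression is then at least

$$
\tfrac1{12}-\tfrac76t+\tfrac{25}{36}b-\tfrac7{12}t(1-u)+\tfrac12(1-u)^2
\ \ge\ \tfrac1{12}-\tfrac76t+\tfrac{25}{36}b-\tfrac{49}{288}t^2
\ \ge\ \tfrac1{12}-0.55t+t^2>0 .
$$

**Case 3: $j$ is large.** Then the pivot is large and $r\le r_j<\frac12$. Whether $j$ is ordinary or special,

$$
D\le a+\tfrac12(r_j-r)\le r_j,\qquad M\le\nu+2(N-\nu)\le\nu+\tfrac12+r-2D .
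$$

The last step holds because $N-\nu$ is at most the total demand of the other vertices.

*(a) $D>\frac13$.* Then $\nu=\frac13$. Since $a-rx\ge D-\frac14+(\frac12-r)(\frac12-r_j)$, we have $\kappa\ge b:=4D-1>0$. Hence, $\beta\chi\ge\frac7{24}b^2$ and

$$
3(\Lambda-D)\ge\Big(3\phi-\tfrac9{16}r_j\Big)+\tfrac1{16}+\Big(\tfrac7{24}b^2-\tfrac{15}{32}b\Big).
$$

The first bracket is concave in $r_j\in[\frac13,\frac12]$ and exceeds $0.165$ at both ends. The second is at least $-0.189$. Thus, the sum is positive.

In the remaining subcases, $D\le\frac13$ and $\nu=D$. We must show that $W:=D(\frac9{16}M-\beta\chi)$ is at most $\phi$.

*(b) $\kappa\ge0$.* Since $(r_j-D)(\frac12-D)\ge0$, we have $DM\le D(\frac12+r_j-D)\le r_j/2$. Hence, $W\le\frac9{32}r_j\le0.3r_j\le\phi$.

*(c) $\kappa<0$ and $j$ is ordinary.* Let $u=D/r\le a/r\le1$. The function

$$
\frac{u-x}{\sqrt{x(1-x)}}=u\sqrt{\frac{1-x}x}-(1-u)\sqrt{\frac x{1-x}}
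$$

decreases in $x$. Evaluating it at $x=1-r$ gives $\kappa\ge\frac{u-1+r}{1-r}$, and so $\beta|\kappa|\le1-r-u$. Therefore,

$$
W\le ru\big(\tfrac{41}{32}-\tfrac7{16}r-u\big)\le\tfrac r4\big(\tfrac{41}{32}-\tfrac7{16}r\big)^2\le r(0.46-0.32r)\le\phi .
$$

For the third inequality, divide by $r$, check $r=0$ and $r=\frac12$, and use convexity. The last holds because $r(0.46-0.32r)$ increases on $[0,\frac12]$.

*(d) $\kappa<0$ and $j$ is special.* Here, $M=D$ and $D=a+\frac12(r_j-r)$. Let $b=\sqrt{r/r_j}\le1$ and

$$
u=\frac D{r_j}=b^2x(1-\lambda)+\frac{1-b^2}2 .
$$

Then $u\le x$, because $x>\frac12$. Also, $u\le1-\lambda b$, because $\lambda b(1-b)\le\frac{1-b^2}2$. By Eq. 9, $\beta|\kappa|\le\lambda b\sqrt x\le(1-u)\sqrt x$. Therefore,

$$
\frac W{r_j}\le\tfrac9{16}r_j(1-r_j)^2+\tfrac14\sqrt{1-r_j}\le\tfrac1{12}+\tfrac14-\tfrac{r_j}8\le0.46-0.32r_j .
$$

This covers all cases. ∎

### B.6 Proof of Theorem 5

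Write $q_i=\mathbb Eq_i+b_i\xi_i$ with $b_i=w_i\beta_i$. Since $q_i\ge0$ for both signs, Proposition 4 gives $0\le b_i\le\mathbb Eq_i\le x_i$.

Let $I=\{i:x_i\le1-\varepsilon\}$ and $Y=\sum_{i\in I}b_i\xi_i$. By the Cauchy–Schwarz inequality, Proposition 3 and $\sum_ix_i\le k$,

$$
\mathbb EY^2\le\sum_{i,j\in I}x_ix_j|\rho_{ij}|\le\frac1\varepsilon\sum_{i,j}\sqrt{x_ix_j}\,|\mathrm{Cov}_{ij}|\le\frac1\varepsilon\sum_j\sqrt{x_j}\,\sqrt k\,\sqrt{\varepsilon^6kx_j}\le\varepsilon^2k^2 .
$$

For $i\notin I$, we have $q_i\le1\le x_i/(1-\varepsilon)$. Thus, $\sum_iq_i\le k/(1-\varepsilon)+Y$, which implies $\mathbb E[\vartheta-1]\le3\varepsilon$.

The vector $q/\vartheta$ respects the budget, so $F(q/\vartheta)\le\mathrm{OPT}$. Concavity and $F(0)=0$ give

$$
F(q)\le\vartheta F(q/\vartheta)\le F(q/\vartheta)+(\vartheta-1)\mathrm{OPT}.
$$

By Propositions 3 and 4,

$$
\mathbb EF(q/\vartheta)\ge\tfrac12(1-2\varepsilon)\mathrm{OPT}-3\varepsilon\,\mathrm{OPT}=\big(\tfrac12-4\varepsilon\big)\mathrm{OPT}.
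$$

Pipage rounding and Proposition 1 lose no value, and $\mathrm{OPT}=u^*-h(\emptyset)$. ∎
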